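# Randomization and timekeeping in dynamic decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker faces a year of $M$ seasons, each $L$ days long and each calling for one of two actions. He knows the calendar, but his only signal is the end of the year, and his plan must be an automaton with $n$ states. For a random calendar with $M$ large, reaching a fixed expected success rate strictly between $1/2$ and $1$ takes order $ML$ states with deterministic transitions, and order $M\min\{M,L\}$ states with random ones. If $M^2\ll n\ll ML$ and the calendar has vanishing autocorrelations, as almost all calendars do, the least possible rate of mistakes is asymptotic to $\sqrt{3/(16\pi)}\,M/\sqrt n$. This rate is attained by a one-way chain whose states are crowded toward the beginning of the year.

*JEL classification:* C61; C44

*Keywords:* Dynamic decision-making; Randomization; Finite automata; Absorption times

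## 1. Introduction

An example of Kalai and Solan [6] shows that a decision-maker confined to automata of a given size may profit from random transitions, even when his environment is deterministic and ignores his actions. Another of their examples is a year with two long seasons, which a perfect plan handles by counting days. How much counting can be replaced by tossing coins?

We answer this question for a decision-maker who learns nothing during the year, so that he must keep time by himself. There are two conclusions. First, on a typical calendar, randomization reduces the order of magnitude of the required memory exactly when the length of the seasons is much larger than their number. Second, in the range where a random plan is almost perfect and a deterministic plan is almost useless, the optimal loss and an optimal design can both be found to first order.

Before stating the results, we recall what is known.

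Hellman and Cover [5] showed that randomization can save an unbounded amount of memory in hypothesis testing. For the prediction of an observed sequence, its advantage disappears as the number of states tends to infinity (Cifuentes et al. [3]). Neyman [9] and Gossner and Hernández [4] found the order of magnitude of the deterministic automaton needed to follow a typical periodic sequence that it observes.

Counting by random increments goes back at least to Morris [8], and small stochastic clocks are studied by Robu et al. [12]. Aldous and Shepp [1] proved that, among continuous-time chains of a given size, a one-way chain has the least variable absorption time. O'Cinneide [11] extended this to the convex order. A square-root law for the number of distinguishable rhythms of a chain appears in [2].

These results do not determine the value of our problem. A large variance may come from rare events, which cost little when payoffs are bounded. An automaton may also use the same states in many seasons, and on some calendars this is much better than any one-way chain (Example 2). The closest work in method is that of Norris, Peres and Zhai [10], to which we return below.

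A *calendar* is a vector $x=(x_0,\dots,x_{M-1})\in\{-1,1\}^M$, where $M\ge2$. Together with a season length $L\geq 1$, it defines the following Markov decision problem.

1. The states of the world are the days $0,\dots,N-1$, where $N=ML$. They are visited cyclically, starting at $0$.
2. The actions are $1$ and $-1$.
3. The payoff on day $t$ is $1$ if the action equals $x(t):=x_{\lfloor t/L\rfloor}$. Otherwise it is $0$, and we speak of a *mistake*.
4. The signal is *Eve* on day $N-1$ and *Ordinary* on all other days.

This problem is deterministic and noninteractive. Let $V_n(x)$ be the highest expected long-run average payoff of an automaton with at most $n$ states, and let $V_n^{\rm det}(x)$ be the same quantity for deterministic automata. The automaton may be tailored to $x$ and $L$.

By [6, Theorem 1], actions may be chosen deterministically. After *Eve*, the automaton can do no better than to move to the state from which one year's expected payoff is highest. Therefore

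$$V_n(x)=\max\ \frac1N\sum_{t=0}^{N-1}\mathbf P\big(a(S_t)=x(t)\big),\tag{1}$$

where the maximum is over all time-homogeneous Markov chains $(S_t)$ on $n$ states, all initial states, and all maps $a$ from states to actions. Restricting to deterministic chains gives $V_n^{\rm det}(x)$. Both values are at least $1/2$, and both equal $1$ when $n\ge N$.

**Example 1 (Ladders).** Give season $j$ a row of $n_j$ states, with $1\le n_j\le L$, all of which prescribe $x_j$. Place the rows one after another. From a state of row $j$, advance one state with probability $n_j/L$, and otherwise stay. The last state waits for *Eve*. We call this automaton a *ladder*.

The day $T_i$ on which row $i$ is reached is a sum of independent geometric variables, and

$$\mathbf E T_i=iL,\qquad \operatorname{Var}T_i=\sum_{j<i}\frac{L^2}{n_j}\Big(1-\frac{n_j}{L}\Big).$$

A day with a mistake lies between $T_i$ and $iL$ for some $i$ at which the calendar changes sign. Hence

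$$\text{number of mistakes}\ \le\sum_{i:\,x_i\ne x_{i-1}}|T_i-iL|.\tag{2}$$

With $k$ states in every row, so that $n=kM$, the expected fraction of mistakes is at most $\sqrt{M/k}=M/\sqrt n$. This holds however long the seasons are.

To ask whether one can do better, we must exclude calendars that repeat themselves. Let

$$e(x)=\frac1M\max\Big|\sum_{i=p}^{q-1}x_ix_{i+k}\Big|,$$

where the maximum is over $k\ge1$ and $0\le p<q\le M-k$. This is a normalized correlation measure of Mauduit and Sárközy [7]. Always $e(x)\ge 1/M$. If $x$ is drawn uniformly, the terms of each sum are independent signs. Hoeffding's inequality and a union bound then give $e(x)\le M^{-1/3}$ with probability tending to $1$.

**Theorem 1.** *Consider a sequence of problems and memory sizes along which $e(x)\to0$, $n/M^2\to\infty$ and $n/(ML)\to0$. Then*

$$1-V_n(x)=\Big(\sqrt{\frac{3}{16\pi}}+o(1)\Big)\frac M{\sqrt n},$$

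*and this asymptotic loss is attained by ladders.*

The next result concerns smaller memories. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 2.** *Let $x$ be uniform on $\{-1,1\}^M$, and put $d=\sqrt n+n/L$. If $d\le M$, then*

$$c\sqrt{\frac dM}\ \le\ \mathbf E V_n(x)-\frac12\ \le\ C\sqrt{\frac dM\Big(1+\log\frac{M}{d}\Big)}.$$

*The same statement holds for $V_n^{\rm det}$ with $d=1+n/L$.*

In the range $M^2\ll n\ll ML$, with $M\to\infty$, a typical calendar thus has $V_n\to1$ and $V_n^{\rm det}\to1/2$. The two bounds in Theorem 2 differ by a logarithmic factor, but this does not affect the following consequence.

**Corollary.** *Fix $\alpha\in(1/2,1)$, and let $x$ be uniform. For all sufficiently large $M$ and every $L$, the least $n$ with $\mathbf EV_n(x)\ge\alpha$ is of order $M\min\{M,L\}$. The least $n$ with $\mathbf EV^{\rm det}_n(x)\ge\alpha$ is of order $ML$. The implied constants depend only on $\alpha$.*

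Theorem 2 rests on a general limit to the punctuality of a Markov chain.

**Theorem 3.** *Let $T$ be the absorption time of a Markov chain with $n$ transient states and one absorbing state, started from any distribution on the transient states. For all $t>0$ and $w\ge1$,*

$$\mathbf P(|T-t|\le w)\le C\,\frac{n+w\sqrt n}{t}.$$

Norris, Peres and Zhai [10] bound the probability that a hitting time equals $t$ by $n/t$ for general chains, and by $\sqrt{2n}/t$ for reversible chains when $t\ge4n+4$. Both bounds have the right order. Summed over a window, they give orders $wn/t$ and $w\sqrt n/t$. Theorem 3 shows that once $w\ge\sqrt n$, the smaller order holds without reversibility. We use two devices that also appear in [10]: conditioning on a loop-erased path, and the counting identity in (8) below.

## 2. Proofs of the theorems and an example

We begin with two lemmas. The first identifies the best distribution of states over the year. For a positive function $\rho$ on $[0,1)$, with $\rho$ and $1/\rho$ integrable, put

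$$s_\rho(u)=\Big(\int_0^u\frac{dv}{\rho(v)}\Big)^{1/2},\qquad J(\rho)=\int_0^1s_\rho(u)\,du .$$

**Lemma 1.** *We have $J(\rho)^2\int_0^1\rho\ge3/8$. Equality holds for the probability density $\rho^*$ defined by*

$$\rho^*(3z^2-2z^3)=2(1-z),\qquad 0\le z\le1 .\tag{3}$$

**Proof.** Write $s=s_\rho$ and $J=J(\rho)$. Since $du/\rho=2s\,ds$, the Cauchy–Schwarz inequality gives

$$J^2\le\Big(\int_0^1(2J-s)_+\,du\Big)^2\le\Big(\int_0^1\rho\Big)\int_0^{2J}(2J-s)^2\,2s\,ds=\frac83J^4\int_0^1\rho .$$

For $\rho^*$, substitute $du=6z(1-z)\,dz$. This gives $\int\rho^*=1$, $s=z\sqrt{3/2}$ and $J=\sqrt{3/8}$. □

The second lemma measures the cost of being early or late.

**Lemma 2.** *Let $D$ be an interval of days, and let $j$ be an integer such that $D$ and $D+j$ lie within the year. Then*

$$\#\{t\in D:x(t)\ne x(t+j)\}\ \ge\ \min\Big\{\frac{|j|}L,1\Big\}\,\frac{|D|-3e(x)N}{2}.$$

**Proof.** By symmetry, assume $j=kL+r>0$ with $0\le r<L$. The interval $D$ contains $m\ge|D|/L-2$ consecutive full seasons. In each of them, $L-r$ days are shifted by $k$ seasons and $r$ days by $k+1$ seasons. At each positive lag that occurs, at least $(m-e(x)M)/2$ of these seasons differ from their shifts. The count is therefore at least $\min\{j,L\}(m-e(x)M)/2$. Finally, $L\le e(x)N$. □

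### Proof of Theorem 1

Put $\sigma=N/\sqrt n$. The hypotheses give $M\to\infty$, $\sigma\to\infty$ and $\sigma/L\to0$. We must show that the least expected number of mistakes in a year is $(\sqrt{3/(16\pi)}+o(1))M\sigma$.

*The construction.* Fix $\delta\in(0,1)$ and let $\rho=(1-\delta)\rho^*+\delta$. Take the ladder with

$$n_j=\Big\lfloor n\int_{j/M}^{(j+1)/M}\rho\Big\rfloor .$$

It has at most $n$ states. Uniformly in $j$, we have $n_j\sim\rho(j/M)\,n/M$ and $n_j/L\to0$.

If $i/M\to u$, then $\operatorname{Var}(T_i/\sigma)\to s_\rho(u)^2$. The third absolute central moments of the geometric summands add up to $O_\delta(\sigma^3/\sqrt n)$. By Lyapunov's central limit theorem and the boundedness of the normalized variances,

$$\mathbf E|T_i-iL|=\sigma\Big(\sqrt{2/\pi}\;s_\rho(i/M)+o(1)\Big)$$

uniformly in $i$.

Since $e(x)\to0$, sign changes have asymptotic density $1/2$ in every fixed portion of the year. By (2), the expected number of mistakes is at most $(J(\rho)/\sqrt{2\pi}+o(1))M\sigma$. Now $J(\rho)\le\sqrt{3/8}/\sqrt{1-\delta}$, and $\delta$ is arbitrary.

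*The converse.* Take any chain and action map in (1). We may assume that the expected number of mistakes is at most $M\sigma$. Fix an integer $R\ge10$, and put

$$\Delta=\lfloor N/R\rfloor,\qquad h=\lceil R^6\sigma\rceil .$$

Thus $h=o(L)$. All limits below are taken with $R$ fixed.

*Step 1: Every state has a date.* For a state $s$ and a day $t\le N-\Delta$, let

$$\mathrm{err}_s(t)=\sum_{i=0}^{\Delta-1}\mathbf P_s\big(a(S_i)\ne x(t+i)\big).$$

Let the *date* $\tau(s)$ be a day that minimizes this quantity. Whenever $x(t+i)\neq x(\tau(s)+i)$, every action differs from one of the two. So Lemma 2 gives, eventually,

$$2\,\mathrm{err}_s(t)\ge \mathrm{err}_s(t)+\mathrm{err}_s(\tau(s))\ge\min\Big\{\frac{|t-\tau(s)|}{L},1\Big\}\frac\Delta3 .$$

Let $\mathcal E$ be the event that $|t-\tau(S_t)|\le h$ for all $t\le N-\Delta$. Starting from the first violation, the chain makes at least $h\Delta/(6L)$ mistakes in expectation. The strong Markov property therefore gives

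$$\mathbf P(\mathcal E^c)\le\frac{6LM\sigma}{h\Delta}\le7R^{-5}.\tag{4}$$

*Step 2: Erasing loops.* Put $b_0=0$ and $b_{R-1}=N-\Delta$. For $1\le j\le R-2$, choose an integer $b_j=jN/R+o(N)$ such that only $o(n)$ states have their date in $[b_j-2h,b_j)$. This is possible because the number of disjoint intervals of length $2h$ within $\sqrt{hN}$ of $jN/R$ tends to infinity.

Let $U_0=0$, and let $U_j$ be the first time at which $\tau(S_t)\ge b_j$. On $\mathcal E$ we have $|U_j-b_j|\le h$ for $j\le R-2$.

Erase the loops of each segment $(S_{U_{j-1}},\dots,S_{U_j})$. That is, let $v_1$ be its first state, and let $v_{i+1}$ be the state that follows its last visit to $v_i$, until the segment ends. Let $m_j$ be the number of steps of the resulting path. Let $\Gamma$ be the list of these $R-2$ paths, with a separate value if some $U_j$ is infinite.

The probability of a trajectory is a product over its steps. So, given a list $\Gamma$, the segments and the continuation after $U_{R-2}$ are independent. For the same reason,

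$$U_j-U_{j-1}=m_j+Y_1+\dots+Y_{m_j}$$

with independent $Y_i$. Here $Y_i$ is the total length of a geometric number of i.i.d. excursions from $v_i$. These excursions avoid $v_1,\dots,v_{i-1}$ and all states with date at least $b_j$. The characteristic function of $Y_i$ therefore has the form

$$\varphi_i(\xi)=\frac{1-q_i}{1-q_i\chi_i(\xi)},\tag{5}$$

where $0\le q_i<1$ and $\chi_i$ is a characteristic function.

Call $\Gamma$ *good* if $\mathbf P(\mathcal E^c\mid\Gamma)\le R^{-4}$. By (4), $\Gamma$ is good with probability at least $1-7/R$. For good $\Gamma$, the distinct states $v_1,\dots,v_{m_j}$ have dates in $[b_{j-1}-2h,b_j)$. By the choice of the $b_j$,

$$1\le m_j\le n,\qquad \sum_j m_j\le n+o(n).\tag{6}$$

From now on we condition on a good $\Gamma$. All estimates are uniform in $\Gamma$.

*Step 3: A Gaussian bound on the timing.* We claim that, uniformly for $R^{-3}\le\zeta\le R^3$,

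$$\big|\mathbf E\,e^{\mathrm i\zeta U_j/\sigma}\big|\le\exp\Big(-(1-o(1))\frac{\zeta^2y_j}{2}\Big),\qquad y_j:=\sum_{l\le j}\frac{n}{R^2m_l}.\tag{7}$$

Consider segment $j$. By (5), $\operatorname{Re}(1/\varphi_i)\ge1$. So the argument $\theta_i$ of $\varphi_i$ lies in $(-\pi/2,\pi/2)$, and

$$|\varphi_i|\le\cos\theta_i\le e^{-\theta_i^2/2}.$$

Write $\sum_i\log\varphi_i=-\Psi+\mathrm i\Theta$, using principal logarithms. The Cauchy–Schwarz inequality gives

$$\Psi(\xi)\ge\frac{\Theta(\xi)^2}{2m_j}.$$

It remains to estimate $\Theta$. Since $\log\varphi_i=\sum_{k\ge1}q_i^k(\chi_i^k-1)/k$, there is a finite positive measure $\nu$ such that

$$\Psi(\xi)=\int(1-\cos\xi z)\,\nu(dz),\qquad\Theta(\xi)=\int\sin(\xi z)\,\nu(dz).$$

Put $\ell=b_j-b_{j-1}-m_j$. Since $n=o(N)$, we have $\ell\sim N/R$. With probability at least $0.9$, the sum $\sum_iY_i$ is within $2h$ of $\ell$. Hence, for $|\omega|\le1/(10h)$,

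$$\Big|e^{-\mathrm i\omega\ell}\prod_i\varphi_i(\omega)-1\Big|\le0.4 .$$

For such $\omega$ it follows that $\Psi(\omega)\le1$. By continuity from $\omega=0$, also $|\Theta(\omega)-\omega\ell|\le1$.

Now take $\xi=\zeta/\sigma$, $k=\lceil10h\xi\rceil$ and $\omega=\xi/k$. The integer $k$ stays bounded. On the unit circle, $|z^k-1-k(z-1)|\le\binom k2|z-1|^2$. Taking imaginary parts gives $|\sin kv-k\sin v|\le k^2(1-\cos v)$ for real $v$. Consequently

$$|\Theta(\xi)-\xi\ell|\le k^2\Psi(\omega)+k\le k^2+k .$$

As $\xi\ell\sim\zeta\sqrt n/R\to\infty$, we obtain $\Psi(\xi)\ge(1-o(1))\zeta^2n/(2R^2m_j)$. Multiplying over the independent segments proves (7).

*Step 4: Timing errors cause mistakes.* Fix $1\le j\le R-2$, and condition also on the actions

$$a_i=a(S_{U_j+i}),\qquad 0\le i<b_{j+1}-b_j-2h .$$

By Step 2, this does not change the law of $U_j$. For an integer $t$ with $|t-b_j|\le h$, let $F(t)$ be the number of $i$ with $a_i\ne x(t+i)$. If $U_j=t$, these are mistakes made on days in $[b_j-h,b_{j+1}-h)$. These intervals are disjoint for different $j$.

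Lemma 2 gives

$$F(t)+F(t')\ge\kappa|t-t'|,\qquad\text{where }\kappa=(1-o(1))\frac M{2R}.$$

The intervals $[t-F(t)/\kappa,\ t+F(t)/\kappa]$ thus intersect pairwise, and so have a common point $t_0$. In other words, $F(t)\ge\kappa|t-t_0|$ for all these $t$.

Define

$$G(z)=\frac2\pi\int_{R^{-3}}^{R^3}\frac{1-\cos\zeta z}{\zeta^2}\,d\zeta .$$

With the range of integration extended to $(0,\infty)$, this expression equals $|z|$. Hence $0\le G(z)\le\min\{|z|,2R^3\}$. Put $\bar y=\min\{y_j,R^2\}$. By goodness and (7),

$$\begin{aligned}
\mathbf E\Big[\frac{|U_j-t_0|}{\sigma};\,|U_j-b_j|\le h\Big]
&\ge\mathbf E\,G\Big(\frac{U_j-t_0}\sigma\Big)-\frac2R\\
&\ge\frac2\pi\int_{R^{-3}}^{R^3}\frac{1-e^{-\zeta^2\bar y/2}}{\zeta^2}\,d\zeta-\frac2R-o(1)\\
&\ge\sqrt{2\bar y/\pi}-\frac3R-o(1).
\end{aligned}$$

In the last line, integration over $(0,\infty)$ would give $\sqrt{2\bar y/\pi}$, and the two omitted ranges contribute at most $1/R$.

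Summing over $j$, the expected number of mistakes given $\Gamma$ is at least

$$\frac{M\sigma}2\Big(\sqrt{\frac2\pi}\;Q-\frac3R-o(1)\Big),\qquad Q:=\frac1R\sum_{j=1}^{R-2}\min\{\sqrt{y_j},R\}.$$

*Step 5: Allocating the states.* If some $y_j\ge R^2$, then $Q\ge1$. Otherwise, divide $[0,1)$ into $R-2$ equal parts, and let $\rho=(R-2)m_j/n$ on the $j$th part. By (6), $\int\rho\le1+o(1)$. On the $j$th part, $s_\rho\le\sqrt{y_j}\,R/(R-2)$. Lemma 1 now gives

$$Q\ge(1-2/R)^2\sqrt{3/8}-o(1),$$

a bound which thus holds in both cases.

Averaging over good $\Gamma$, the expected number of mistakes is at least $(\sqrt{3/(16\pi)}-C/R-o(1))M\sigma$. Since $R$ is arbitrary, the proof is complete. □

### Proof of Theorem 3

Put $W=t/\sqrt n$. We may assume $w\le W$, since otherwise the bound is trivial.

Let $\psi(z)=\big(\sin(z/4)/(z/4)\big)^4$. Then $0\le\psi\le1$, and $\psi\ge1/2$ on $[-1,1]$. It is the characteristic function of a sum of four independent uniform variables on $[-1/4,1/4]$. The density of that sum is even, twice continuously differentiable, and supported on $[-1,1]$. Put $\psi_r(z)=\psi(z/r)/r$ and $\phi_r=\psi_r-\psi_{2r}$. It follows that

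$$|\phi_r(z)|\le\frac Cr\Big(1+\frac{|z|}r\Big)^{-4},\qquad \phi_r(z)=\int_{|\xi|\le1/r}\beta(r\xi)e^{\mathrm i\xi z}\,d\xi,$$

for a function $\beta$ with $|\beta(v)|\le Cv^2$.

We will show that for $1\le r\le W$ and $\eta=r/W$,

$$|\mathbf E\,\phi_r(T-t)|\le C\Big(\frac n{tr}+\frac{\eta^{1/5}}W\Big).\tag{$*$}$$

Given this, sum over those $r=w,2w,4w,\dots$ that are at most $W$, and use $\psi_r\le1/W$ for $r>W$. The result is $\mathbf E\psi_w(T-t)\le C(n/(tw)+1/W)$. The theorem follows, because $\mathbf P(|T-t|\le w)\le2w\,\mathbf E\psi_w(T-t)$.

*Two kinds of states.* Put $\Lambda=\eta^{-4/5}$ and $g=\max\{1,\Lambda r^2/t\}$. Call a transient state $s$ *sticky* if there is a power of two $\ell_s\in[1,r]$ such that

$$\mathbf P_s\big(S_j=s\text{ for some }j\in[\ell_s,2\ell_s)\big)\ge g/\ell_s .$$

Call the other transient states *loose*.

A loose state $s$ is visited at most $16g$ times, in expectation, during any time interval of length $r$. To see this, let $\ell$ be the power of two in $[4g,8g)$. Starting from $s$, the probability of a visit during $[\ell,r]$ is at most $g/\ell+g/(2\ell)+\dots\le1/2$. So the expected number $G_s$ of visits during $[0,r]$ satisfies $G_s\le\ell+G_s/2$. For any other start or interval, apply the Markov property at the first visit in the interval.

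Consequently, for every loose $s$ and every interval $I$ of length $r$,

$$\mathbf E[\text{number of visits to }s;\ T\in I]=\sum_v\mathbf P_s(T=v)\sum_{u\in I-v}\mathbf P(S_u=s)\le16g.\tag{8}$$

*Moves.* Cut the trajectory into consecutive moves. A move from a loose state is one step. A move from a sticky state $s$ ends at the first of three events: a visit to $s$ at a lag in $[\ell_s,2\ell_s)$, the completion of $2\ell_s$ steps, or absorption.

Use independent coins to *mark* some of the moves that end in the first way, so that a move from $s$ is marked with total probability $q_s=g/(32\ell_s)$. Stickiness makes this possible, and implies $q_s\le1/32$.

Let $\Sigma$ be the list of unmarked moves. Let $A$ be the number of these that start at loose states. Let $H$ be the sum of $\ell_s$ over those that start at sticky states $s$. The unmarked moves last at most $A+2H$ steps in total.

Marked moves end where they begin. So, given $\Sigma$, each unmarked move from a sticky state $s$ is immediately preceded by $k$ marked moves with probability $(1-q_s)q_s^k$. Their lengths are i.i.d. in $[\ell_s,2\ell_s)$, and different groups are independent.

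We split the expectation in $(*)$ into three cases, according to $\Sigma$.

*Case 1: $A\ge t/2$.* By (8), $\mathbf P(A\ge t/2,\ T\in I)\le32ng/t$ for every interval $I$ of length $r$. By the decay of $\phi_r$, this case contributes at most

$$\frac{Cng}{tr}\le C\Big(\frac n{tr}+\frac{\Lambda\eta}W\Big)=C\Big(\frac n{tr}+\frac{\eta^{1/5}}W\Big).$$

*Case 2: $A<t/2$ and $H\ge t/16$.* Let $|\xi|\le1/r$. The length of a group of marked moves at $s$ has a characteristic function of the form (5). Since $1-\cos v\ge v^2/3$ for $|v|\le2$, its modulus is at most

$$\big(1+q_s\ell_s^2\xi^2/3\big)^{-1}\le e^{-cg\ell_s\xi^2}.$$

Hence $|\mathbf E[e^{\mathrm i\xi T}\mid\Sigma]|\le e^{-cgH\xi^2}\le e^{-c\Lambda r^2\xi^2}$. By the Fourier formula for $\phi_r$, this case contributes at most

$$C\int r^2\xi^2e^{-c\Lambda r^2\xi^2}\,d\xi\le\frac{C}{r\Lambda^{3/2}}=\frac{C\eta^{1/5}}W .$$

*Case 3: $A<t/2$ and $H<t/16$.* Let $Z$ be the total length of the marked moves. Since $e^{2\ell_s/r}\le1+7\ell_s/r$,

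$$\mathbf E[e^{Z/r}\mid\Sigma]\le\prod\frac{1-q_s}{1-q_se^{2\ell_s/r}}\le\prod\Big(1-\frac{7\ell_s}{31r}\Big)^{-1}\le e^{H/r},$$

where the products run over the groups. So $\mathbf P(Z\ge t/4\mid\Sigma)\le e^{-3t/(16r)}\le C(r/t)^2$. If instead $Z<t/4$, then $T<7t/8$, and $|\phi_r(T-t)|\le Cr/t^2$. This case therefore contributes at most $Cr/t^2\le C\eta/W$.

The three cases together prove $(*)$. □

### Proof of Theorem 2

*Upper bounds.* Fix a chain and an action map. Let $p_i(s)$ be the average of $\mathbf P(S_t=s)$ over $iL\le t<(i+1)L$, and put $\gamma_i=\sum_sp_i(s)a(s)$. The payoff is

$$\frac12+\frac1{2M}\sum_{i<M}x_i\gamma_i .$$

For an integer $K\ge1$, let $f_s(u)=p_u(s)$ for $K\le u<2K$, and let $f_s(u)=0$ otherwise. We first show that

$$\sum_s\max_uf_s(u)\le Cd.\tag{9}$$

Kill the chain with probability $\delta=1/(2KL)$ at each step, and let $\pi_s$ be the probability that its last state is $s$. Conditioned on this event, it is again an absorbing Markov chain with at most $n$ transient states, by the Doob transform. Apply Theorem 3 to it with $t=uL$ and $w=L$. Since $\delta(1-\delta)^j\ge\delta/4$ for $j<2KL$, we get

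$$\frac\delta4\,Lf_s(u)\le C\pi_s\frac{n+L\sqrt n}{KL}.$$

As $\sum_s\pi_s=1$, this gives (9) with $d=\sqrt n+n/L$.

A deterministic chain follows a path into a cycle, say of length $m$. In $L$ days, a state on the path is visited at most once, and a state on the cycle at most $1+L/m$ times. This gives (9) with $d=1+n/L$.

Next, let $h_s(v)=\mathbf E_s\,a(S_{vL})$ for $0\le v<4K$, and let $h_s(v)=0$ otherwise. Define a sequence on the integers by

$$B=\frac1K\sum_sf_s*h_s .$$

By the Markov property, $B(i)=\gamma_i$ for $2K\le i<4K$. Also $|B|\le1$, and $B$ vanishes outside $[K,6K)$. Take Fourier transforms on the circle with normalized measure. Then $\|\hat B\|_2\le\sqrt{5K}$. By (9) and $\sum_s\|f_s\|_1=K$,

$$\|\hat B\|_1\le\frac1K\sum_s\|f_s\|_2\|h_s\|_2\le\frac2{\sqrt K}\Big(\sum_s\|f_s\|_\infty\Big)^{1/2}\Big(\sum_s\|f_s\|_1\Big)^{1/2}\le C\sqrt d .$$

Let $X$ be the restriction of $x$ to $[2K,4K)\cap[0,M)$, extended by zero. For $\lambda>0$, Parseval's identity gives

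$$\Big|\sum_iX_i\gamma_i\Big|\le C\lambda\sqrt{Kd}+\sqrt{5K}\,\big\|\hat X\,\mathbf 1_{\{|\hat X|>\lambda\sqrt K\}}\big\|_2 .$$

The right side does not depend on the automaton.

At each frequency, Hoeffding's inequality gives $\mathbf P(|\hat X|>z\sqrt K)\le4e^{-z^2/8}$ for all $z>0$. The last term above therefore has expectation at most $CKe^{-\lambda^2/32}$. Sum over the powers of two $K<M/2$, and bound seasons $0$ and $1$ trivially. This yields

$$\mathbf E\max\sum_{i<M}x_i\gamma_i\le2+C\lambda\sqrt{Md}+CMe^{-\lambda^2/32},$$

where the maximum is over the automata in question. Taking $\lambda^2=16(1+\log(M/d))$ proves both upper bounds.

*Lower bounds.* Let $D$ be a set of $m$ seasons, and let $\operatorname{maj}(D)$ be their majority sign, with ties resolved as $1$. Then $\mathbf E[x_i\operatorname{maj}(D)]=0$ for $i\notin D$. For $i\in D$, symmetry gives

$$\mathbf E[x_i\operatorname{maj}(D)]=\frac1m\,\mathbf E\Big|\sum_{j\in D}x_j\Big|\ge\frac c{\sqrt m}.$$

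Put $K=\max\{1,\lfloor n/L\rfloor\}$. A deterministic automaton with $n$ states can track the season modulo $K$, and play the majority sign of the current residue class. Its expected advantage over $1/2$ is at least $c\sqrt{K/M}$. Since $K\ge(1+n/L)/3$, this proves the deterministic bound.

For random automata, it remains to obtain an advantage of $cn^{1/4}/\sqrt M$. The assumption $d\le M$ gives $n\le N$ and $\sqrt n\le M$. Use the states $0,\dots,n-1$, advancing with probability $p=n/N$ until the last state is reached. Then $S_t$ is a binomial variable truncated at $n-1$, and for $t<N$,

$$\mathbf E|S_t/p-t|\le\sqrt{t/p}+1/p\le2N/\sqrt n .$$

In state $k$, play the majority sign of the seasons within $\lceil4M/\sqrt n\rceil$ of season $\lfloor k/(pL)\rfloor$. This set has at most $CM/\sqrt n$ members. By Markov's inequality, it contains the true season with probability at least $1/2$. The chain is independent of $x$, so the claimed advantage follows. □

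**Proof of the Corollary.** By Theorem 2, an expected value of at least $\alpha$ requires $d\ge c_\alpha M$ for some $c_\alpha>0$. This gives both lower bounds when $M$ is large. For the upper bounds, use the ladder with $\min\{L,\lceil M/(1-\alpha)^2\rceil\}$ states per row in the random case. In the deterministic case use $L$ states per row, which is an exact counter. □

We now show that some assumption on the calendar is needed in Theorem 1.

**Example 2 (Alternating seasons).** Let $x_i=(-1)^i$, and let $n=2k$ with $k\le L$. Arrange the states in a cycle, advancing with probability $k/L$. Prescribe $1$ on the first half of the cycle and $-1$ on the second, and reset after *Eve*.

Unrolled, this is a ladder with $k$ states per row. The argument of Example 1, with the end of the year counted as one more change, bounds its fraction of mistakes by $\sqrt{M/k}=\sqrt{2M/n}$. Thus order $M$ states suffice for any fixed success rate below $1$, however long the seasons are. A typical calendar with $L\ge M$ requires order $M^2$.

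## 3. Interpretation and discussion

1. *On the exchange of coins for states.* The number $M^2$ is the product of two costs. A successful plan for an irregular calendar needs separate states for different parts of the year. It also needs about $M$ states per season, so that the timing errors of $M$ seasons add up to less than one season. Exact counting costs $L$ states per season. By the Corollary, no design improves on the cheaper of these two methods by more than a constant factor.

2. *On the shape of the optimal plan.* A timing error made early in the year affects every later change of action, while a late error affects few. Accordingly, the density (3) starts at twice the average and falls to zero. The even ladder has $J=2/3$, against $\sqrt{3/8}$ for the optimal one. In the range of Theorem 1, the optimal ladder therefore matches the even ladder's loss with asymptotically $27/32$ of its states.

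3. *On the role of signals.* If each day's signal revealed that day's correct action, a two-state deterministic automaton would earn at least $1-1/L$ by repeating it. The gain studied here arises when the correct action changes many times between informative signals.

4. *On the questions of Kalai and Solan.* The paper [6] closes by asking when randomization is needed, how well a bounded automaton can perform, and how large the gain from randomization can be. Our results give asymptotic answers for typical calendars. In particular, the gain can approach $1/2$, the most that this class of problems allows. They do not exclude a constant-factor saving in states when $L\le M$.

5. *Open problems.*

   (a) What is the limiting value on a random calendar when $n/M^2$ tends to a positive constant and $L/M\to\infty$? Are one-way chains still asymptotically optimal there?

   (b) Can the logarithm be removed from the bound on $\mathbf EV_n$ in Theorem 2?

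   (c) What is the best constant in Theorem 3?
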